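# Rank Conditioning as a Contest: The Problem Solved by Imitating the Best, and When It Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

When returns are not binary, success is often defined by rank: sample several rollouts, keep the best, fine-tune, and repeat. In a stochastic environment the best rollout is partly the luckiest, and the standard of success moves with the policy. We determine what this iteration does in finite episodic environments, when each fit is exact and rollouts are weighted by a smooth, strictly increasing function of their rank. The policy class may be any closed convex class covered by the initial policy, and no realizability is assumed.

Every limit of the iteration is a symmetric Nash equilibrium of a contest among copies of the policy. The iteration converges in every environment **if and only if the weight is log-convex in the rank**. Under that condition, the averaged policy solves a maximin problem at a rate $(\log C)/K$, where $K$ counts rounds and $C$ is a coverage coefficient.

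Plain best-of-$n$ violates the condition. For every $n\ge2$ there is a bandit with noisy rewards on which it fails to converge from almost every start. Convergence is restored by drawing the group size from a geometric distribution or, for $n\ge3$, by giving the winner at most half of the training weight. One half is the exact threshold. We also show that every always-convergent rule in this family can prefer a usually losing gamble to a safe return, and that top-quantile thresholding approximately maximizes a return quantile.

## 1 Introduction

Russo (2026) showed that imitating successful trajectories solves a trust-region problem and cannot lower the probability of success. When the success criterion is fixed, repeating the update converges to the best policy supported by the initial one (Štrupl et al., 2022; Brun and Sun, 2026).

With graded returns, the criterion is often relative. Rejection-sampling fine-tuning keeps the best of $n$ responses to a prompt (Touvron et al., 2023; Dong et al., 2023), and the cross-entropy method keeps a top fraction of its samples (Rubinstein, 1999). We call such procedures *rank conditioning*. Each round is success conditioning on a proxy reward, and Russo's analysis shows that a proxy can amplify improvement or reverse it. But the proxy is rebuilt from the new policy in every round, so the one-step guarantees refer to different objectives.

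This causes no trouble when the policy fully controls its return, because selection then pushes probability toward the highest return. Tool calls, users, simulators and noisy graders remove that control. The learner can copy the winner's actions but not its luck, and "tends to beat" is not a transitive relation between return distributions. We therefore ask: *what does repeated imitation of the best rollouts solve, and when does it converge at all?*

### 1.1 Our Contribution

Describe a selection rule by its *filter* $g(u)$, the training weight of a rollout at percentile $u$. The two main results concern smooth, strictly increasing filters, finite environments, and exact fitting over a convex class covered by the initial policy.

> **The Contest Characterization.** Every limit of rank conditioning is a symmetric Nash equilibrium of a contest that pays $g$ of a rollout's percentile among its rivals. For best-of-$n$, this is the $n$-player game in which the highest return wins. When $g$ is convex, the equilibria are exactly the policies with the best worst-case contest payoff.

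> **The Log-Convexity Criterion.** Rank conditioning converges in every environment if and only if $\log g$ is convex. If it is, the last iterate converges, and the averaged iterate has a guarantee that depends on the environment only through the logarithm of a coverage coefficient. If it is not, some environment with a single decision prevents convergence from almost every initial policy.

The criterion separates procedures that look alike. Best-of-$n$ fails it for every fixed $n\ge2$, while best-of-$N$ with geometric $N$ passes. If the losers share some training weight equally, the rule passes exactly when the winner has at most half of the total.

To our knowledge, this is the first necessary and sufficient condition for the convergence of rank-based imitation with stochastic returns.

**Outline of the paper.** Section 2 defines rank conditioning, and Section 3 shows how it can fail. Section 4 contains the main theorems. Section 5 treats finite samples. Section 6 examines the risk preferences of the limit and the special case of thresholding. Section 7 reviews related work. Proofs are in the appendix.

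## 2 Markov Decision Process Formulation

An episode starts from a *prompt* $S_1$ drawn from a fixed distribution. It produces a trajectory $\tau=(S_1,A_1,\dots,S_T)$ with return $Y(\tau)\in\mathbb R$. There are finitely many trajectories. The state records the whole history, so the dynamics are otherwise unrestricted. Reward noise is part of the final transition.

We identify a policy with its trajectory law and write $\pi(\tau)$ for the probability of $\tau$. The learner uses a class $\Pi$, about which we make two standing assumptions.

- **Convexity.** The class $\Pi$ is closed and convex. Mixing two policies means choosing one at random at the start of the episode. Examples are the class of all policies and the mixtures of a finite set of policies.
- **Coverage.** The initial policy $\pi_0$ is in $\Pi$, and $\pi_0(\tau)>0$ whenever some member of $\Pi$ can generate $\tau$. We discard all other trajectories.

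**Rank conditioning.** Rollouts are compared with others from the same prompt, and ties are broken at random. For $u\in[0,1]$, define the percentile of $\tau$ under $\pi$ as

$$
r_\pi(\tau,u)=P_\pi\big(Y<Y(\tau)\mid S_1\big)+u\,P_\pi\big(Y=Y(\tau)\mid S_1\big),
$$

where $S_1$ is the prompt of $\tau$. Throughout, $U$ is an independent uniform variable on $[0,1]$. If $\tau\sim\pi$, then $r_\pi(\tau,U)$ is uniform given the prompt.

**Definition 2.1.** A *filter* is a nonnegative, strictly increasing function $g\in C^2[0,1]$ with $\int_0^1g=1$. It is *log-convex* if $gg''\ge(g')^2$ on $(0,1)$.

A log-convex filter is strictly convex. It also has $g(0)>0$, since a convex function on a bounded interval is bounded below.

The filter gives $\tau$ the weight $w_\pi(\tau)=\int_0^1g(r_\pi(\tau,u))\,du$, and the selected rollouts have law $w_\pi\pi$. Writing $w_k=w_{\pi_k}$, rank conditioning is the iteration

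$$
\pi_{k+1}\in\arg\max_{\pi\in\Pi}\ \sum_\tau \pi_k(\tau)\,w_k(\tau)\log\pi(\tau). \tag{1}
$$

Transition probabilities contribute only a constant, so (1) minimizes the next-action prediction loss on selected rollouts. When $\Pi$ contains all policies, the solution is

$$
\pi_{k+1}(a\mid s)=\pi_k(a\mid s)\,\frac{\mathbb E_{\pi_k}[w_k\mid s,a]}{\mathbb E_{\pi_k}[w_k\mid s]}. \tag{2}
$$

This is success conditioning in which $\tau$ is labeled a success with probability $w_k(\tau)/g(1)$.

**Example 2.2 (Selection within a group).** In the second row below, the losers split the remaining weight $1-\alpha$ equally.

| Selection rule | Filter $g(u)$ |
|---|---|
| Best of $n\ge2$ | $nu^{n-1}$ |
| Winner of $n$ gets share $\alpha\in(1/n,1]$ | $1-\eta+\eta nu^{n-1}$, where $\eta=\frac{n\alpha-1}{n-1}$ |
| Best of $N$, geometric on $\{1,2,\dots\}$ with mean $n>1$ | $n/(n-(n-1)u)^2$ |
| Best of $N$, Poisson$(\lambda)$ conditioned on $N\ge1$ | $\lambda e^{\lambda u}/(e^\lambda-1)$ |

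### 2.1 Some Notation

- Coverage coefficient: $C(\sigma)=\max_\tau\sigma(\tau)/\pi_0(\tau)$.
- Averaged policy: $\bar\pi_K=\frac1{K+1}\sum_{k=0}^K\pi_k$.
- Distance between return distributions:
$$\Delta(\pi,\sigma)=\mathbb E_{S_1}\sup_y\big|P_\pi(Y\le y\mid S_1)-P_\sigma(Y\le y\mid S_1)\big|.$$

If $\pi_0$ is uniform over $A$ actions and episodes contain at most $H$ actions, then $\log C(\sigma)\le H\log A$ for every $\sigma$.

## 3 Luck and the Failure Mode of Rank Conditioning

### 3.1 The Failure Mode

**Example 3.1.** Three arms roll dice with faces $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$. Each die beats the next, cyclically, with probability $5/9$. Best-of-two multiplies the probability $x_a$ of arm $a$ by

$$f_a=1+(x_{a+1}-x_{a-1})/9 .$$

The three factors sum to three, so $x_1x_2x_3$ never increases. At a limit of a full-support orbit no factor can exceed one, which forces $x$ to be uniform. But the uniform policy uniquely maximizes $x_1x_2x_3$. Hence the iteration converges from no other full-support start.

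This is the classical instability of rock–paper–scissors under discrete replicator dynamics (Hofbauer and Sigmund, 1998). Every round improves on its own success criterion, yet the policy never settles. The example might suggest that nontransitive dice defeat every rank-based rule. We will see that a large family of rules is immune to them.

### 3.2 The Contest Payoff

**Definition 3.2.** The *contest payoff* of $\pi$ against $\sigma$ is

$$W(\pi,\sigma)=\mathbb E_{\tau\sim\pi}[w_\sigma(\tau)].$$

A policy $\pi^\star\in\Pi$ is an *equilibrium* if $W(\sigma,\pi^\star)\le1$ for all $\sigma\in\Pi$.

The payoff is linear in its first argument, and $W(\pi,\pi)=1$. For best-of-$n$, the quantity $W(\pi,\sigma)/n$ is the probability that a rollout of $\pi$ beats $n-1$ independent rollouts of $\sigma$ on the same prompt. Changing the winner's share $\alpha$ rescales $W-1$ and leaves the equilibria unchanged.

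## 4 Rank Conditioning as a Contest

### 4.1 The Problem Solved by Rank Conditioning

**Proposition 4.1.** Let $g$ be any filter.

1. An equilibrium exists. If the iterates (1) converge, their limit is an equilibrium.
2. If $g$ is convex, the equilibria are exactly the solutions of
$$\max_{\pi\in\Pi}\ \min_{\sigma\in\Pi}\ W(\pi,\sigma), \tag{3}$$
and the optimal value is one.
3. If $g$ is strictly convex, all equilibria have the same return distribution at each prompt.

Thus best-of-$n$ aims at a policy that wins at least a $1/n$ share against $n-1$ copies of any rival in the class. For $n\ge3$, this determines the distribution of returns. The remaining question is whether the iteration gets there.

### 4.2 An Exact Condition for Convergence

**Theorem 4.2 (Log-convex filters converge).** Let $g$ be a log-convex filter. For every finite environment, and every $\Pi$ and $\pi_0$ satisfying the standing assumptions:

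1. The trajectory laws $\pi_k$ converge to an equilibrium.
2. For every $K\ge0$ and $\sigma\in\Pi$,
$$W(\bar\pi_K,\sigma)\ \ge\ 1-\frac{\log C(\sigma)}{K+1}.$$
3. If $c_g:=g(0)\min_u(\log g)''(u)$ is positive, then for every equilibrium $\pi^\star$,
$$\sum_{k=0}^\infty\Delta(\pi_k,\pi^\star)^3\ \le\ \frac{6\log C(\pi^\star)}{c_g}.$$

The theorem needs no step size and no penalty toward a reference policy. The class need not contain the unrestricted update (2) or an optimal policy. The horizon, the number of states and the dimension of $\Pi$ matter only through $\log C$. Part 3 also bounds the total number of rounds in which the return distribution is far from its limit.

**Theorem 4.3 (All other filters can fail).** Let $g$ be a filter that is not log-convex, and let $\Pi$ contain all policies. There is a finite environment, with one prompt and only one state offering a choice of actions, in which the return distribution of $\pi_k$ fails to converge for Lebesgue-almost every $\pi_0$.

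For best-of-$n$, with any $n\ge2$, the environment can be taken to be a finite-armed bandit.

**Corollary 4.4.**

1. For $n\ge2$, the rule with winner's share $\alpha\in(1/n,1]$ converges in every finite environment if and only if $\alpha\le1/2$.
2. For $n\ge3$ and $\alpha=1/2$, a rollout of $\bar\pi_K$ beats $n-1$ rollouts of any $\sigma\in\Pi$ with probability at least
$$\frac1n\left(1-\frac{4\log C(\sigma)}{K+1}\right).$$
3. The geometric and Poisson rules of Example 2.2 always converge. For the geometric rule with mean $n\ge2$,
$$\sum_k\Delta(\pi_k,\pi^\star)^3\le12\,n\log C(\pi^\star).$$

The geometric rule trains only on winners, and its mean group size can be arbitrarily large. Strong selection is therefore compatible with convergence.

### 4.3 An Inequality Quantifying Progress

We measure the distance from a comparison policy $\sigma$ on the rollouts that $\sigma$ itself would select:

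$$\Phi_\sigma(\pi)=\mathbb E_\sigma\Big[w_\sigma\log\frac{\sigma}{\pi}\Big].$$

**Proposition 4.5.** Let $g$ be a log-convex filter, and define

$$D(\pi,\sigma)=\mathbb E_\sigma\Big[w_\sigma\log\frac{w_\pi}{w_\sigma}\Big]-\big(1-W(\pi,\sigma)\big).$$

Then $D(\pi,\sigma)\ge\frac{c_g}{6}\Delta(\pi,\sigma)^3\ge0$. Even when $c_g=0$, the equality $D(\pi,\sigma)=0$ implies $\Delta(\pi,\sigma)=0$. Moreover, for all $\pi,\sigma\in\Pi$,

$$\Phi_\sigma(\pi_k)-\Phi_\sigma(\pi_{k+1})\ \ge\ 1-W(\pi_k,\sigma)+D(\pi_k,\sigma), \tag{4}$$

$$\Phi_\sigma(\pi)\ \ge\ 1-W(\pi,\sigma)+g(0)\,\mathrm{KL}(\sigma\|\pi). \tag{5}$$

Whenever the current policy earns less than its fair share against $\sigma$, the next fit moves toward $\sigma$ by at least the shortfall.

The following heuristic explains why the condition is exact. Near an equilibrium, nontransitivity rotates the policy at a speed proportional to $g'/g$. A discrete step along a rotation increases the squared distance from the center in proportion to $(g'/g)^2$. The curvature of the filter pulls inward in proportion to $g''/g$. The net inward pull is $(\log g)''$. The proof of Theorem 4.3 builds dice for which the two constants of proportionality are arbitrarily close.

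## 5 Rank Conditioning from Data

Suppose round $k$ observes $m$ independent selected rollouts with law $w_k\pi_k$. For the rules of Example 2.2, these come from drawing $m$ groups and sampling one member of each according to its share.

Fix $\gamma\in(0,1/2]$. Let $\pi_{k+1}$ maximize the likelihood of these rollouts over $(1-\gamma)\Pi+\gamma\pi_0$.

**Proposition 5.1.** Let $g$ be a log-convex filter, let $d$ be the dimension of the linear span of $\Pi$, and let $C\ge1$. There is a universal constant $c$ such that, with $e=2\gamma+(cC/\gamma)\sqrt{d/m}$,

$$\mathbb E\Big[\min_{\sigma\in\Pi:\ C(\sigma)\le C}W(\bar\pi_K,\sigma)\Big]\ \ge\ 1-\frac{\log C}{K+1}-e .$$

If also $c_g>0$ and some equilibrium has $C(\pi^\star)\le C$, then for $K\ge1$,

$$\frac1K\sum_{k<K}\mathbb E\,\Delta(\pi_k,\pi^\star)^3\ \le\ \frac6{c_g}\Big(\frac{\log C}{K}+e\Big).$$

Thus $O(\varepsilon^{-1}\log C)$ rounds, each with $O(C^2d/\varepsilon^4)$ selected rollouts, give an expected shortfall of at most $\varepsilon$.

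## 6 Misalignment and Return Thresholding

In this section there is a single prompt. This includes ranking across prompts, since the prompt can be treated as the outcome of a first transition.

### 6.1 Convergent Filters Gamble

For a filter $g$, let $u_g$ be the percentile at which $g(u_g)=1$.

**Proposition 6.1.** Let $g$ be a log-convex filter, and let $\pi^\star$ be the limit of (1).

1. If the return of some $\sigma\in\Pi$ stochastically dominates that of every other member of $\Pi$, then $\pi^\star$ has the return distribution of $\sigma$.
2. If some $\sigma\in\Pi$ guarantees $Y\ge y$, then $P_{\pi^\star}(Y<y)\le u_g$.
3. We have $u_g>1/2$, and the bound in part 2 is attained. For any $y\in(0,1)$, consider a safe arm paying $y$ and a risky arm paying $0$ with probability $u_g$ and $1$ otherwise. With all policies allowed, $\pi^\star$ always pulls the risky arm.

Part 1 covers binary returns, and also deterministic environments with an unrestricted class. Part 3 shows that the curvature needed for convergence rewards risk.

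For best-of-$n$ with a reduced winner's share, $1-u_g=1-n^{-1/(n-1)}\sim(\log n)/n$. For the geometric rule, $1-u_g=1/(1+\sqrt n)$. These are the limiting expected returns in part 3, even when the safe arm pays almost one.

### 6.2 The Objective Behind Return Thresholding

Keeping the top fraction $q\in(0,1)$ corresponds to $g(u)=\mathbf 1\{u>1-q\}/q$. This step function is outside Definition 2.1, but update (1) still makes sense. Define the upper quantile

$$\theta_q(\pi)=\max\{y:P_\pi(Y\ge y)\ge q\}.$$

**Proposition 6.2.** Under top-$q$ selection, $\theta_q(\pi_k)$ is nondecreasing. For every $\sigma\in\Pi$, $y\in\mathbb R$ and $K\ge0$,

$$P_\sigma(Y\ge y)\ \ge\ q\,C(\sigma)^{1/(K+1)}\quad\Longrightarrow\quad P_{\pi_K}(Y\ge y)\ \ge\ q .$$

Monotonicity of the quantile is due to Akimoto and Ollivier (2013). The second statement is a global guarantee. Any return that some member of $\Pi$ reaches with probability above $q$ is eventually reached with probability at least $q$.

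## 7 Related Literature

### 7.1 Imitation with a Fixed Success Criterion

Reward-weighted imitation goes back at least to Dayan and Hinton (1997). Russo (2026) characterizes one update, analyzes proxy rewards, and asks about iteration. Štrupl et al. (2022) prove convergence of reward-weighted regression. Brun and Sun (2026) obtain explicit rates for success conditioning, and Wang et al. (2026) study reward-weighted fine-tuning on self-generated data. In these settings the weights come from a fixed reward, which supplies an objective to increase. Example 3.1 shows that rank weights need not supply one.

### 7.2 Best-of-$n$ and Rank-Based Search

Ferbach et al. (2024) show that retraining on curated samples concentrates on maximal reward. Yang et al. (2025) connect iterated best-of-$n$ to a two-player game based on win rates. In both, the underlying reward is a function of a sample that the model controls. Gui et al. (2024) study exponential rank weights, and Khalaf et al. (2025) use a Poisson group size at inference time.

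Rank-weighted maximum likelihood is also central to information-geometric optimization (Ollivier et al., 2017). De Vries et al. (2026) apply the cross-entropy method to reinforcement fine-tuning.

### 7.3 Contests and Evolutionary Dynamics

Games in which players choose distributions and are paid by rank are well studied, as is their tendency to induce gambling (Bell and Cover, 1980; Seel and Strack, 2013; Alpern and Howard, 2017). We do not claim the static contest as new. For $n=2$, problem (3) is the maximin objective of preference learning (Munos et al., 2024).

Convex filters yield stable games in the sense of Hofbauer and Sandholm (2009), for which relative entropy is the usual Lyapunov function of continuous-time replicator dynamics. Our proof also uses the optimality condition for likelihood maximization over a convex set (Csiszár and Tusnády, 1984; Li and Barron, 1999), and a telescoping argument in the style of Cover (1984). The new ingredients are Proposition 4.5, which handles full steps with moving weights, and the matching counterexamples.

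## 8 Limitations and Open Directions

Theorem 4.3 is qualitative. Its environment depends on the filter and may have many actions, and the oscillation in returns may be small. It does not say how often plain best-of-$n$ cycles in practice.

The positive results require a convex class. Typical neural classes are not convex, and neither is the class of policies that forget their history. Proposition 5.1 assumes exact likelihood maximization, and we have not optimized its sample size. Our rates control averages and the number of bad rounds, and do not bound the error at a specified last iterate. Finally, we do not classify nonsmooth weights. For thresholding we prove a quantile guarantee, but not convergence of the policy.

## A Proofs

### A.1 An Inequality for One Fit

**Lemma A.1.** Let $w_k\ge0$ satisfy $\mathbb E_{\pi_k}w_k=1$, and let $\pi_{k+1}$ solve (1). Then $\pi_{k+1}>0$ on $\Omega=\{w_k\pi_k>0\}$. For every $\sigma\in\Pi$ and every probability distribution $\nu$ supported in $\Omega\cap\{\sigma>0\}$,

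$$\mathbb E_\nu\log\frac{\pi_{k+1}}{\pi_k}\ \ge\ \mathbb E_\nu\log\frac{w_k\sigma}{\nu}.$$

*Proof.* The objective in (1) is finite at $\pi_k$, so a maximizer is positive on $\Omega$. Its derivative along the segment from $\pi_{k+1}$ to $\sigma$ is nonpositive, which gives

$$\sum_{\tau\in\Omega}w_k(\tau)\pi_k(\tau)\frac{\sigma(\tau)}{\pi_{k+1}(\tau)}\le1. \tag{6}$$

By Jensen's inequality, $\mathbb E_\nu\log\frac{w_k\pi_k\sigma}{\nu\,\pi_{k+1}}$ is at most the logarithm of the left side of (6). ∎

For a filter, $\pi_k(\tau)>0$ implies $r_{\pi_k}(\tau,u)>0$ for $u>0$, and hence $w_k(\tau)>0$. By induction, every iterate has full support.

### A.2 An Identity for Ranks

Number the possible returns $0,1,2,\dots$ in increasing order, and let $Z$ be the number assigned to $Y$, plus $U$. For a fixed prompt, the distribution function $F_\pi$ of $Z$ is continuous and piecewise linear, and $r_\pi(\tau,U)=F_\pi(Z)$. We abbreviate this random variable by $r_\pi$.

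**Lemma A.2.** For every filter and all policies $\pi,\sigma$,

$$\mathbb E_\sigma\big[g'(r_\sigma)(r_\pi-r_\sigma)\big]=1-W(\pi,\sigma).$$

*Proof.* Fix a prompt. Since $F_\pi-F_\sigma$ vanishes at both ends of the range of $Z$, integration by parts gives

$$\int(F_\pi-F_\sigma)\,g'(F_\sigma)\,dF_\sigma=-\int g(F_\sigma)\,d(F_\pi-F_\sigma)=1-\int g(F_\sigma)\,dF_\pi .$$

Now average over prompts. ∎

### A.3 Proof of Proposition 4.1

*Part 1.* The payoff $W$ is continuous and is linear in its first argument. Kakutani's theorem gives a policy $\pi^\star$ that maximizes $W(\cdot,\pi^\star)$ over $\Pi$. It is an equilibrium because $W(\pi^\star,\pi^\star)=1$.

Suppose $\pi_k\to\pi$ and $W(\sigma,\pi)>1$ for some $\sigma\in\Pi$. Apply Lemma A.1 with $\nu=w_\pi\sigma/W(\sigma,\pi)$. Since $w_k\to w_\pi$, the right side tends to $\log W(\sigma,\pi)>0$. Then $\mathbb E_\nu\log\pi_k\to+\infty$, contradicting $\pi_k\le1$.

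*Part 2.* By Lemma A.2 and convexity of $g$,

$$W(\sigma,\pi)+W(\pi,\sigma)-2=\mathbb E_\sigma\big[g(r_\pi)-g(r_\sigma)-g'(r_\sigma)(r_\pi-r_\sigma)\big]\ge0. \tag{7}$$

Every policy has $\min_\sigma W(\pi,\sigma)\le W(\pi,\pi)=1$. By (7), every equilibrium attains this value.

Conversely, suppose $\pi$ attains it. For $\sigma\in\Pi$ and $t\in(0,1]$, put $\sigma_t=(1-t)\pi+t\sigma$. Then

$$1=(1-t)W(\pi,\sigma_t)+tW(\sigma,\sigma_t)\ge1-t+tW(\sigma,\sigma_t).$$

So $W(\sigma,\sigma_t)\le1$, and letting $t\downarrow0$ gives $W(\sigma,\pi)\le1$.

*Part 3.* If $\pi$ and $\sigma$ are equilibria, the left side of (7) is nonpositive. Strict convexity forces $r_\pi=r_\sigma$ almost surely under $\sigma$. Comparing slopes in $U$ shows that, at each prompt, $\pi$ and $\sigma$ give the same probability to every return that $\sigma$ can produce. These probabilities sum to one, so the return distributions agree. ∎

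### A.4 Proof of Proposition 4.5

Put $\ell=\log g$. For each trajectory,

$$
\begin{aligned}
w_\sigma\log\frac{w_\pi}{w_\sigma}
&\ge\int_0^1g(r_\sigma)\big[\ell(r_\pi)-\ell(r_\sigma)\big]\,du\\
&\ge\int_0^1\Big[g'(r_\sigma)(r_\pi-r_\sigma)+\frac{c_g}2(r_\pi-r_\sigma)^2\Big]du .
\end{aligned} \tag{8}
$$

The first line is Jensen's inequality for the density $g(r_\sigma)/w_\sigma$ in $u$. The second uses Taylor's theorem for $\ell$, the identity $g\ell'=g'$, and $g\ge g(0)$. Taking expectations and applying Lemma A.2 gives

$$D(\pi,\sigma)\ge\frac{c_g}2\,\mathbb E_\sigma(r_\pi-r_\sigma)^2.$$

*The cubic bound.* Fix a prompt, and let $s=\max_z|F_\pi(z)-F_\sigma(z)|$. This is the supremum in the definition of $\Delta$. Suppose $F_\pi(z_0)-F_\sigma(z_0)=s$. For $z\ge z_0$,

$$F_\pi(z)-F_\sigma(z)\ge s-\big(F_\sigma(z)-F_\sigma(z_0)\big),$$

and $F_\sigma(z_0)+s\le1$. Hence $\int(F_\pi-F_\sigma)^2dF_\sigma\ge\int_0^s(s-t)^2dt=s^3/3$. If the difference at $z_0$ is $-s$, use $z\le z_0$ instead. Averaging over prompts and applying Jensen's inequality gives $D\ge c_g\Delta^3/6$.

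*The equality case.* Suppose $D(\pi,\sigma)=0$, and fix $\tau$ with $\sigma(\tau)>0$. Equality in the first line of (8) makes $\ell(r_\pi)-\ell(r_\sigma)$ constant in $u$. The tangent inequality for $\ell$ must also be tight, so $\ell$ is affine between $r_\sigma$ and $r_\pi$. Thus $\ell'(r_\pi)=\ell'(r_\sigma)$.

This common derivative is positive for $u>0$, because $\ell$ is convex and strictly increasing. Differentiating the constant function in $u$ therefore gives

$$P_\pi(Y=Y(\tau)\mid S_1)=P_\sigma(Y=Y(\tau)\mid S_1).$$

This holds for every $\tau$ in the support of $\sigma$, so $\Delta(\pi,\sigma)=0$.

*Inequalities (4) and (5).* Inequality (4) is Lemma A.1 with $\nu=w_\sigma\sigma$. For (5), write

$$\Phi_\sigma(\pi)-1+W(\pi,\sigma)=\sum_\tau w_\sigma\Big[\sigma\log\frac\sigma\pi-\sigma+\pi\Big].$$

The brackets are nonnegative and sum to $\mathrm{KL}(\sigma\|\pi)$, and $w_\sigma\ge g(0)$. ∎

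### A.5 Proof of Theorem 4.2

Sum (4) over $k<K$, apply (5) to $\pi_K$, and use $\Phi_\sigma(\pi_0)\le\log C(\sigma)$. This gives

$$\sum_{k=0}^K\big(1-W(\pi_k,\sigma)\big)+\sum_{k<K}D(\pi_k,\sigma)\ \le\ \log C(\sigma). \tag{9}$$

Part 2 follows because $D\ge0$ and $W$ is linear in its first argument.

If $\sigma=\pi^\star$ is an equilibrium, each term of the first sum is nonnegative. Hence $\sum_kD(\pi_k,\pi^\star)\le\log C(\pi^\star)$, which proves part 3.

For part 1, let $\pi_\infty$ be a cluster point of the iterates. The function $D(\cdot,\pi^\star)$ is continuous because all weights are at least $g(0)>0$. So $D(\pi_\infty,\pi^\star)=0$, and $\pi_\infty$ has the return distributions of $\pi^\star$. Thus $w_{\pi_\infty}=w_{\pi^\star}$, which makes $\pi_\infty$ an equilibrium.

By (4), the sequence $\Phi_{\pi_\infty}(\pi_k)$ is nonincreasing. It tends to zero along a subsequence converging to $\pi_\infty$, and hence along the whole sequence. By (5), $\mathrm{KL}(\pi_\infty\|\pi_k)\to0$. ∎

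### A.6 Proof of Theorem 4.3

We use the following consequence of the center-stable manifold theorem (Lee et al., 2019). *Let $T$ be a $C^1$ map from an open subset of Euclidean space to itself, with everywhere invertible derivative. The set of points whose orbits converge to a fixed point at which $DT$ has an eigenvalue of modulus greater than one has measure zero.*

We first treat nearly flat filters, then reduce the theorem to that case.

**Lemma A.3.** Fix $\kappa\in(0,1)$. For small $\epsilon>0$, let $h_\epsilon$ be filters such that $h_\epsilon''\le\kappa\epsilon^2$ and $h_\epsilon'/\epsilon\to1$ uniformly as $\epsilon\downarrow0$. There is a finite bandit, depending only on $\kappa$, with two properties:

- Each arm has a return that no other arm can produce.
- For all small $\epsilon$, update (2) with filter $h_\epsilon$ fails to converge from almost every initial policy.

*Proof.*

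**Step 1: the dice.** For an odd integer $M\ge3$ and an integer $J\ge1$, put

$$p=\frac1{J+1},\qquad\theta=\frac{2J}{2J+1},\qquad c_a=\frac{2a+1-M}{2M}\quad(0\le a<M).$$

Choose $M$ and $J$ so large that

$$\kappa\left(\frac{2-\theta}{pJ\cos(\pi/M)}\right)^2<1. \tag{10}$$

Arm $a$ returns:

- the value $-1$ with probability $p(\frac12+\theta c_a)$;
- each value $jM+a$, for $0\le j<J$, with probability $p$;
- the value $JM$ with probability $p(\frac12-\theta c_a)$.

Let $F_a$ be the distribution function of $Z$ under arm $a$. For $v\in\mathbb C^M$, write $F_v=\sum_av_aF_a$. With $Y_a,Y_b$ independent, define the antisymmetric matrix

$$A_{ab}=\int F_b\,dF_a-\tfrac12=\tfrac12\big[P(Y_a>Y_b)-P(Y_a<Y_b)\big].$$

Three kinds of comparison contribute to $2A_{ab}$:

- two middle faces contribute $p^2J\,\mathrm{sgn}(a-b)$;
- a middle face and an extreme face contribute $-2p^2J\theta(c_a-c_b)$;
- two extreme faces contribute $-p^2\theta(c_a-c_b)$.

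Since $(2J+1)\theta=2J$,

$$A_{ab}=\frac{p^2J}{2}\Big[\mathrm{sgn}(a-b)-\frac{2(a-b)}M\Big].$$

This depends only on $a-b$ modulo $M$, and the rows sum to zero. For an $M$-th root of unity $\zeta\ne1$, we have $\sum_{a=0}^{M-1}a\zeta^a=M/(\zeta-1)$. It follows that the vector $(e^{2\pi ija/M})_a$ has eigenvalue

$$-\tfrac i2\,p^2J\cot(\pi j/M),\qquad 1\le j<M.$$

These eigenvalues are distinct, and they are nonzero because $M$ is odd. In particular, $\ker A$ consists of the constant vectors.

Let $\omega=e^{2\pi i/M}$ and $v^0_a=\omega^a/M$. Then $v^0$ is an eigenvector of $A/M$ for a simple eigenvalue $\lambda_0$, with

$$|\lambda_0|=\frac{p^2J}{2M}\cot(\pi/M).$$

After the lowest face and the first $t$ middle faces, where $0\le t\le JM$, the function $F_{v^0}$ has the value

$$\frac{p\,(\theta+\omega^t-1)}{M(\omega-1)}.$$

It vanishes at both ends and is linear between breakpoints. Therefore $\|F_{v^0}\|_\infty\le p(2-\theta)/(2M\sin(\pi/M))$, and (10) gives

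$$\kappa\|F_{v^0}\|_\infty^2<|\lambda_0|^2. \tag{11}$$

**Step 2: the equilibria.** Put $\varphi=(h_\epsilon-1)/\epsilon$. Then $\int_0^1\varphi=0$, $\varphi''\le\kappa\epsilon$, and $\varphi(t)\to t-\frac12$ in $C^1$. The update of the arm probabilities $x$ is

$$T(x)_a=x_a\big(1+\epsilon b_a(x)\big),\qquad b_a(x)=\int\varphi(F_x)\,dF_a .$$

Here $\sum_ax_ab_a(x)=0$, and $b(x)\to Ax$ uniformly on the simplex. The equilibria are the points with $b(x)\le0$.

If $Ax\le0$, then $\mathbf 1^\top A=0$ forces $Ax=0$, so $x$ is uniform. By compactness, all equilibria approach the uniform policy as $\epsilon\downarrow0$. For small $\epsilon$ they are therefore interior and satisfy $b(x)=0$.

**Step 3: instability.** Take any sequence $\epsilon\downarrow0$ and any corresponding equilibria $x$. On the tangent space $\{v:\sum_av_a=0\}$,

$$DT(x)=I+\epsilon\,\mathrm{diag}(x)B,\qquad(Bv)_a=\int\varphi'(F_x)F_v\,dF_a .$$

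On this space, $\mathrm{diag}(x)B\to A/M$. Since $\lambda_0$ is simple, there are eigenpairs $(\lambda,v)$ of $\mathrm{diag}(x)B$ converging to $(\lambda_0,v^0)$. Put $s=\sum_a|v_a|^2/x_a$, which tends to one.

Multiply the eigenvalue equation by $\bar v_a/x_a$ and sum over $a$. This gives $\lambda s=\int\varphi'(F_x)F_v\,d\overline{F_v}$. Since $F_v$ vanishes at both ends, integration by parts yields

$$2s\operatorname{Re}\lambda=\int\varphi'(F_x)\,d|F_v|^2=-\int\varphi''(F_x)|F_v|^2\,dF_x\ \ge\ -\kappa\epsilon\|F_v\|_\infty^2 .$$

Consequently, by (11),

$$\frac{|1+\epsilon\lambda|^2-1}{\epsilon^2}\ \ge\ |\lambda|^2-\frac\kappa s\|F_v\|_\infty^2\ \longrightarrow\ |\lambda_0|^2-\kappa\|F_{v^0}\|_\infty^2>0 .$$

The sequence was arbitrary. So for all small $\epsilon$, the derivative $DT$ has an eigenvalue of modulus greater than one at every equilibrium.

**Step 4: nonconvergence.** The map $T$ preserves the open simplex. Its derivative is $I+O(\epsilon)$ uniformly, so it is invertible for small $\epsilon$. By Proposition 4.1, a convergent interior orbit must tend to an equilibrium. Steps 2 and 3 show that every equilibrium is an unstable interior fixed point. The quoted theorem completes the proof. ∎

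**Reduction for a general filter.** Choose $u_0\in(0,1)$ with $g(u_0)g''(u_0)<g'(u_0)^2$. Then $g(u_0)>0$. Also $g'(u_0)>0$: otherwise $u_0$ would minimize $g'$, giving $g''(u_0)=0$ and contradicting the strict inequality.

The initial state has one action, with three possible outcomes:

- With probability $u_0$, the episode ends with a return below every face of the dice.
- With probability $1-u_0-\delta$, it ends with a return above every face.
- With probability $\delta$, it moves to a state offering the dice of Lemma A.3.

A rollout through the decision state has percentile $u_0+\delta F_x(Z)$, where $Z$ and $F_x$ refer to the dice alone. At that state, (2) is the bandit update with filter

$$h(t)=\frac{g(u_0+\delta t)}{\int_0^1g(u_0+\delta s)\,ds}.$$

Put $\epsilon=\delta g'(u_0)/g(u_0)$. As $\delta\downarrow0$, uniformly in $t$,

$$\frac{h'}{\epsilon}\to1,\qquad\frac{h''}{\epsilon^2}\to\frac{g(u_0)g''(u_0)}{g'(u_0)^2}<1 .$$

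Choose $\kappa\in(0,1)$ above the last limit. Lemma A.3 then applies for small $\delta$. Each arm has a return of its own, so nonconvergence of the policy implies nonconvergence of the return distribution.

**Reduction to a bandit for best-of-$n$.** Let $\rho=1/(1+\delta)$, and choose $L$ so that $\beta:=\rho^{nL}\le\delta$. Pulling an arm rolls its die and independently draws a level.

With probability $\rho^L$, the return is a common lowest value. Otherwise the level is $j\in\{1,\dots,L\}$, which has probability $\rho^{j-1}-\rho^j=\delta\rho^j$. Assign returns so that a smaller $j$ is always better, and outcomes within a level are ordered by the die.

An outcome at level $j$ has percentile $\rho^j(1+\delta F_x(Z))$. The lowest value contributes $\int_0^{\rho^L}g=\beta$ to the expected weight of every arm. Because $g(u)=nu^{n-1}$ is a power, the contribution of each level is a constant multiple of the arm's expectation of $(1+\delta F_x(Z))^{n-1}$. So the update is that of the original dice with filter

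$$h(t)=\beta+(1-\beta)\frac{(1+\delta t)^{n-1}}{\int_0^1(1+\delta s)^{n-1}ds}.$$

With $\epsilon=(n-1)\delta$, we have $h'/\epsilon\to1$ and $h''/\epsilon^2\to(n-2)/(n-1)<1$ uniformly. Lemma A.3 applies again, and each arm still has a return of its own. ∎

### A.7 Proof of Corollary 4.4

For $g(u)=1-\eta+\eta nu^{n-1}$,

$$gg''-(g')^2=\eta n(n-1)u^{n-3}\big[(n-2)(1-\eta)-\eta nu^{n-1}\big].$$

This is nonnegative on $(0,1)$ exactly when $\eta\le(n-2)/(2n-2)$, which is equivalent to $\alpha\le1/2$. Theorems 4.2 and 4.3 give part 1.

For this filter, $W-1=\eta\,(nP(\text{win})-1)$. If $n\ge3$ and $\alpha=1/2$, then $\eta\ge1/4$. This gives part 2.

The Poisson filter has an affine logarithm. The geometric filter has $g(0)=1/n$ and $(\log g)''\ge2(1-1/n)^2$, so $c_g\ge1/(2n)$ when $n\ge2$. This gives part 3. ∎

### A.8 Proof of Proposition 5.1

Condition on the rounds before $k$. Let $Q=w_k\pi_k$, and let $\hat Q$ be the empirical distribution of the sample. Let $\xi_k$ be the supremum of $|Q(E)-\hat Q(E)|$ over the sets $E=\{f>0\}$ with $f$ in the span of $\Pi$.

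We use two standard facts. The positivity sets of a $d$-dimensional vector space of functions have VC dimension at most $d$ (Dudley, 1978). For such a family of sets, the expected uniform deviation over $m$ independent samples is at most $c\sqrt{d/m}$ (Vershynin, 2018, Section 8.3). Hence $\mathbb E\xi_k\le c\sqrt{d/m}$.

Fix $\sigma\in\Pi$ with $C(\sigma)\le C$. Optimality of $\pi_{k+1}$ in the direction of $(1-\gamma)\sigma+\gamma\pi_0$ gives

$$\mathbb E_{\hat Q}[\sigma/\pi_{k+1}]\le\frac1{1-\gamma}\le1+2\gamma .$$

The ratio $\sigma/\pi_{k+1}$ lies in $[0,C/\gamma]$, and its level sets are $\{\sigma-t\pi_{k+1}>0\}$. Integrating over $t$ gives

$$\mathbb E_Q[\sigma/\pi_{k+1}]\le1+e_k,\qquad e_k:=2\gamma+C\xi_k/\gamma .$$

This is (6) with right side $1+e_k$. Lemma A.1, and hence (4), therefore hold with a loss of at most $\log(1+e_k)\le e_k$.

It follows that (9) holds with $\sum_{k<K}e_k$ added to its right side, simultaneously for all such $\sigma$. Both claims now follow as in Section A.5, after taking expectations. ∎

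### A.9 Proof of Proposition 6.1

The weight $w_\sigma$ is a nondecreasing function of the return. If $\sigma$ is stochastically dominant, then $W(\pi,\sigma)\le W(\sigma,\sigma)=1$ for all $\pi\in\Pi$. So $\sigma$ is an equilibrium, and part 1 follows from Proposition 4.1.

If $\sigma$ guarantees $Y\ge y$, then $1\ge W(\sigma,\pi^\star)\ge g\big(P_{\pi^\star}(Y<y)\big)$. This proves part 2.

Strict convexity gives $g(1/2)<\int_0^1g=1$, so $u_g>1/2$. In the two-armed example, the payoff of the safe arm against the risky arm is $g(u_g)=1$. The risky arm is therefore an equilibrium. The equilibrium return distribution is unique, and here it determines the policy. ∎

### A.10 Proof of Proposition 6.2

Let $z_k=\max\{z:F_{\pi_k}(z)\le1-q\}$. Round $k$ selects the event $E_k=\{Z>z_k\}$, which has probability $q$ under $\pi_k$. Since $\pi_k$ is feasible in (1), Jensen's inequality gives

$$P_{\pi_{k+1}}(E_k)\ \ge\ q\exp\mathbb E_{\pi_k}\Big[\log\frac{\pi_{k+1}}{\pi_k}\ \Big|\ E_k\Big]\ \ge\ q .$$

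Hence $z_{k+1}\ge z_k$, and $\theta_q(\pi_k)$ is nondecreasing.

For the second claim, suppose $P_{\pi_K}(Y\ge y)<q$ and $s:=P_\sigma(Y\ge y)>0$. Then $\{Y\ge y\}\subseteq E_K\subseteq E_k$ for all $k\le K$. On this event $w_k=1/q$, and $\pi_k>0$ by Lemma A.1 and induction.

Let $\nu$ be $\sigma$ conditioned on $Y\ge y$. Lemma A.1 and Jensen's inequality give, respectively,

$$\mathbb E_\nu\log\frac{\pi_{k+1}}{\pi_k}\ge\log\frac sq\quad(k<K),\qquad\mathbb E_\nu\log\frac\sigma{\pi_K}\ge\log\frac{s}{P_{\pi_K}(Y\ge y)}>\log\frac sq .$$

Adding these $K+1$ inequalities yields

$$\log C(\sigma)\ \ge\ \mathbb E_\nu\log\frac\sigma{\pi_0}\ >\ (K+1)\log\frac sq .$$

Thus $s<q\,C(\sigma)^{1/(K+1)}$, which is the contrapositive of the claim. ∎
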